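# The entanglement cost of benign overfitting in quantum machine learning models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum model can interpolate noisy data and still generalize if its input state is suitably chosen. We ask how much entanglement this state must contain when the data rotate every qubit by the same angle. For pure states entangled in blocks of at most $k$ qubits, we show that the least generalization error at large sample sizes is of order $k^{-1/2}(\ln k)^{1/4}$ for any band-limited target with nonzero mean, however many qubits are used. Benign overfitting therefore requires growing entanglement depth, and arbitrarily slow growth suffices for almost all sample sizes $n$. Covering every sample size costs more: blocks of order $\ln n$ are necessary, and any faster growth is sufficient. We also show that the least error achievable with a state-preparation circuit of depth $D$ is $2^{-\Theta(D)}$.

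## 1 Introduction

Fitting noisy data exactly need not harm prediction, a phenomenon known as benign overfitting [1]. For Fourier features on a grid, it occurs when the model spreads noise over many alias frequencies while keeping the signal at its own frequency [2]. Common translation-invariant kernels cannot do both in fixed dimension [3], whereas a smooth kernel with an added narrow spike can [4].

Peters and Schuld [5] carried this picture over to single-layer quantum models. They expressed the weights of the Fourier features through the input state and the encoding Hamiltonian, and found a state that overfits benignly. Later work obtained benign overfitting by adding a local and a global quantum kernel [6], and studied double descent in quantum kernel methods [7, 8]. To our knowledge, no lower bound is known on the entanglement or circuit depth that the input state needs.

In this paper we study that question for the Hamming encoding strategy of Ref. [5]. All qubits then undergo the same rotation, so any spiky structure must come from the state. The same setting arises in phase estimation, where the attainable precision is limited by entanglement depth [9]. Transferring the example of Ref. [5] to this encoding entangles many more qubits than there are samples. We show that far less entanglement suffices, and we prove matching lower bounds.

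Our analysis builds on the structure theorem of Daskalakis et al. [10], by which a sum of bounded independent integers with large variance is close to a Gaussian on a lattice plus an independent offset. That approximation holds in total variation. It is insufficient here, because the generalization error counts every alias class equally, including classes of exponentially small weight. We therefore derive estimates that hold conditionally on each class. For circuits, we adapt the level-set method of Halász [11] and prove a Poincaré inequality in the spirit of known expansion and concentration bounds for shallow circuits [12–14].

We first recall the model and its error (Sec. 2). We then construct weakly entangled states that overfit benignly and establish the limits on such states (Sec. 3). The proofs are in the appendices.

## 2 Feature weights of the Hamming encoding strategy

### 2.1 Setting up the learning problem

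We observe $y_j=g(j/n)+\epsilon_j$ for $j=0,\dots,n-1$. The noise is independent and centered, with variance $\sigma^2>0$. The target
$$g(x)=\sum_{|t|\le T}\hat g_te^{2\pi itx}$$
is fixed, real and nonzero. We take $T\ge1$ and $n>4T$, of either parity. Throughout, $c$ and $C$ denote positive constants that depend only on $g$, $T$ and $\sigma$.

The model on $q$ qubits is
$$f(x)=\langle\Gamma|S^\dagger(x)MS(x)|\Gamma\rangle,\qquad S(x)=e^{2\pi ixH},\qquad H=\tfrac12\sum_{i=1}^qZ_i .$$
As in Ref. [5], $f^{opt}$ is given by the interpolating observable $M$ of least Frobenius norm.

Let $Y,Y'$ be the Hamming weights of two independent computational-basis measurements of $|\Gamma\rangle$. Put $X=Y-Y'$ and $s^2=\operatorname{Var}X$, and define
$$\nu_\ell=\Pr(X=\ell),\qquad Q_\ell=\Pr(X\equiv\ell \bmod n),\qquad w_\ell=\nu_\ell/Q_\ell. \tag{1}$$
The $\nu_\ell$ are the feature weights of Ref. [5], and $w_\ell$ is the share of frequency $\ell$ in its alias class.

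The optimal model is the kernel interpolant for
$$K(x)=|\langle\Gamma|S(x)|\Gamma\rangle|^2=\sum_\ell\nu_\ell e^{2\pi i\ell x}.$$
Its Gram matrix is circulant with eigenvalues $nQ_r$. The model can thus interpolate all labels exactly when every $Q_r>0$, and we consider only such states. Then $f^{opt}(x)=\sum_\ell\hat y_\ell w_\ell e^{2\pi i\ell x}$, where $\hat y$ is the normalized discrete Fourier transform of the labels. Parseval's identity gives the generalization error $L=\mathbb E\int_0^1(f^{opt}-g)^2dx$ as [5]
$$L=\sigma^2V+\sum_{|t|\le T}|\hat g_t|^2\Big[(1-w_t)^2+\sum_{m\ne0}w_{t+mn}^2\Big],\qquad V=\frac1n\sum_\ell w_\ell^2. \tag{2}$$
The bracket lies between $(1-w_t)^2$ and $2(1-w_t)^2$. The Cauchy–Schwarz and Chebyshev inequalities also give
$$\nu_\ell\le\nu_0,\qquad Q_\ell\le Q_0,\qquad \nu_0\ge\sum_\ell\nu_\ell^2\ge\frac c{1+s}. \tag{3}$$

A pure state is *$k$-producible*, or has entanglement depth at most $k$, if it is a tensor product of states on at most $k$ qubits each. We write $L_k(n)$ for the infimum of $L$ over all $q$ and all $k$-producible states. The state may depend on $n$, $g$ and $\sigma$.

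### 2.2 Two extreme input states

**Case 1: No entanglement.** For a product state, $\nu$ is symmetric and log-concave. Small bias at frequency zero requires $\nu_n\ll\nu_0$. Log-concavity then leaves each class with at most two significant aliases, so the noise is not absorbed.

**Case 2: One large block.** The states $|u_j\rangle=|1^j0\cdots0\rangle$ have Hamming weight $j$. Their superpositions reproduce the benign example of Ref. [5], which has $\omega(n)$ levels. This uses a single entangled block of $\omega(n)$ qubits.

## 3 Benign overfitting with limited entanglement

### 3.1 Small GHZ states produce spiky models

For a prime $b\le k$, consider
$$|\Gamma\rangle=\Big(\sum_{j=0}^T\frac{|u_j\rangle}{\sqrt{T+1}}\Big)\otimes\Big(\sum_{j=0}^{b-1}\sqrt{\frac1{2b}+\frac{\delta_{j0}}2}\,|u_j\rangle\Big)\otimes\Big(\frac{|0^b\rangle+|1^b\rangle}{\sqrt2}\Big)^{\otimes N}. \tag{4}$$
The three kinds of block have $T$, $b-1$ and $b$ qubits. We set $N=\lceil(Jn/b)^2\rceil$ for a parameter $J\ge2$.

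The GHZ states create a comb of frequencies with spacing $b$ and width about $Jn$. The first block widens each tooth to cover the target spectrum. The second adds a low, smooth background, which spreads noise over about $J$ aliases. The teeth dominate a fraction of roughly $J/b$ of the alias classes.

The signal is preserved provided that no other tooth aliases with the central one. We say that $b$ *resonates* with $n$ if it divides one of the integers
$$mn+j,\qquad 1\le m\le m_0:=\lceil10J\sqrt{\ln J}\rceil,\qquad |j|\le2T. \tag{5}$$
In Appendix A we show that if $4T<b\le n$ and $b$ does not resonate with $n$, then
$$L\le C\Big(\frac1J+\frac{J\sqrt{\ln J}}b\Big). \tag{6}$$

Write $\varepsilon_k=k^{-1/2}(\ln k)^{1/4}$. Choosing $J=1/\varepsilon_k$ and a suitable prime gives, for every $k\ge C$,
$$L_k(n)\le C\varepsilon_k \tag{7}$$
for all $n\ge k$ outside a periodic set of density at most $e^{-ck}$. This uses $O(n^2)$ qubits. In particular, any entanglement depth $k(n)\to\infty$ permits benign overfitting along a set of sample sizes of density one.

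### 3.2 Entanglement depth sets an error floor

Our main result is that Eq. (7) cannot be improved, even in its logarithmic factor. In Appendix B we prove that for every $k\ge2$,
$$\liminf_{n\to\infty}L_k(n)\ge c\,\varepsilon_k\qquad\text{if }\hat g_0\ne0. \tag{8}$$
Together, Eqs. (7) and (8) give
$$\boxed{\ \liminf_{n\to\infty}L_k(n)=\Theta\big(k^{-1/2}(\ln k)^{1/4}\big)\ }$$
for every target with nonzero mean. Neither more qubits nor more data can remove this floor.

The obstruction is not specific to the constant mode. For every nonzero target and every $k\ge1$, we show that
$$L_k(n)\ge c/k\qquad\text{for all }n\ge e^{Ck}. \tag{9}$$

The lower bounds use only the range of energies within a block. They therefore also hold for $H=\frac12\sum_i r_iZ_i$ with integers $|r_i|\le r$, after replacing $k$ by $rk$.

### 3.3 Resonant sample sizes require logarithmic entanglement depth

The exceptions to Eq. (7) are unavoidable. In Appendix B.4 we prove that
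$$L_k(n)\ge c\qquad\text{if } n\ge e^{Ck}\text{ and } n\equiv0 \bmod 2\operatorname{lcm}(1,\dots,k), \tag{10}$$
with $c$ independent of $k$. For nonconstant targets the same holds when $n\equiv1$, so restricting to odd $n$ does not help.

The modulus in Eq. (10) is at most $e^{Ck}$. An entanglement depth $k(n)\le c\ln n$ therefore fails along an infinite sequence of sample sizes. Conversely, Appendix A.2 shows that
$$k(n)/\ln n\to\infty\quad\Longrightarrow\quad L_{k(n)}(n)\to0 \tag{11}$$
along all sample sizes.

### 3.4 Shallow state-preparation circuits

A shallow circuit can entangle all of its qubits, so the bounds above do not apply to it. Suppose that $|\Gamma\rangle=U|0\rangle$ and that every forward and backward light cone of a qubit in $U$ contains at most $\kappa$ qubits. In Appendix C we prove that, for all $n$ and $q$,
$$L\ge c\,\kappa^{-9}\qquad\text{if }\hat g_0\neq0. \tag{12}$$

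A depth-$D$ circuit of two-qubit gates has $\kappa\le2^D$, whatever its connectivity. Constant depth thus excludes benign overfitting for these targets. On a lattice of fixed dimension, the error can decay at most polynomially in $D$.

The feature weights of Eq. (4) can be prepared in depth $O(\log k)$ (Appendix A.3). The least error at depth $D$ and typical large $n$ is therefore $2^{-\Theta(D)}$. By Eq. (11), depth $O(\log\log n)$ suffices for benign overfitting at every sample size. Table 1 collects the results.

| Input state | Sample sizes | Least error |
|---|---|---|
| Blocks of $k$ qubits | typical, large | $\Theta(k^{-1/2}(\ln k)^{1/4})$ |
| Blocks of $k$ qubits | as in Eq. (10) | $\Theta(1)$ |
| Blocks of $\omega(\ln n)$ qubits | all | $o(1)$ |
| Circuit depth $D$ | typical, large | $2^{-\Theta(D)}$ |

*Table 1: Least generalization error over any number of qubits, for a target with nonzero mean.*

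## 4 Conclusion

Under the Hamming encoding strategy, benign overfitting requires entanglement, and we have determined how the attainable error depends on it. Much less is needed than the earlier construction suggests, because many small GHZ states can cooperate to produce narrow spikes.

Our results concern pure states, equally spaced inputs and the Frobenius norm. They do not constrain weighted sums of kernels such as those of Ref. [6]. For targets with zero mean, we have located the floor only between $c/k$ and $C\varepsilon_k$, and our circuit bound does not cover them. We have not optimized the exponent in Eq. (12).

## A Demonstration of benign overfitting with small blocks

We use one property of the law $p_N$ of a sum of $N$ independent uniform signs. For $0\le j\le N$ with the parity of $N$,
$$\frac{p_N(j+2)}{p_N(j)}=\frac{N-j}{N+j+2}\le e^{-2(j+1)/(N+1)}.$$
Hence, on the integers of that parity,
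$$p_N(j)\,e^{j^2/(2N+2)}\quad\text{is non-increasing in }|j|. \tag{13}$$

### A.1 Error analysis

Our choices give $N\ge4$ and $Jn\le b\sqrt N\le2Jn$. For the state (4), we have $X=A+B+bG$ with independent terms, one for each kind of block. Here $|A|\le T$, each value of $A$ in this range has probability at least $(T+1)^{-2}$, and $G+N$ is binomial with parameters $(2N,\frac12)$.

The weight of the second block is an equal mixture of $0$ and a variable $B_0$ that is uniform on $\{0,\dots,b-1\}$. Therefore
$$\nu=\tfrac14\nu^{(0)}+\tfrac34\nu^{(1)},$$
where $\nu^{(0)}$ is the law of $A+bG$ and $\nu^{(1)}$ is a mixture of translates of the law of $B_0+bG$.

The latter law is $\ell\mapsto b^{-1}\Pr(G=\lfloor\ell/b\rfloor)$. It is unimodal, at most $1/(Jn)$ everywhere, and at least $c/(Jn)$ for $|\ell|\le Jn$. A unimodal law gives each class modulo $n$ at most $1/n$ plus its maximum. Thus
$$\max_\ell\nu^{(1)}_\ell\le\frac1{Jn},\qquad \frac cn\le\sum_{\ell\equiv r}\nu^{(1)}_\ell\le\frac2n\quad\text{for every }r. \tag{14}$$
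In particular, the model interpolates.

**Variance.** Eq. (14) gives $w_\ell\le\min(1,Cn\nu_\ell^{(0)})+Cn\nu_\ell^{(1)}$. The second term contributes at most $Cn\max_\ell\nu_\ell^{(1)}\le C/J$ to $V$.

For the first term, use the bound $1$ at the frequencies $a+bj$ with $|a|\le T$ and $|j|\le\sqrt{N\ln J}$. These contribute at most $CJ\sqrt{\ln J}/b$. By Hoeffding's inequality, the other frequencies contribute at most $C\Pr(|G|>\sqrt{N\ln J})\le C/J$.

**Bias.** Let $|t|\le T$, so that $\nu_t\ge c/\sqrt N$. Suppose that $t+mn=a+bj$ with $m\ne0$ and $|a|\le T$. Nonresonance forces $|m|>m_0$, and we have $|j|\ge|m|n/(2b)\ge|m|\sqrt N/(4J)$.

Eq. (13) gives $\Pr(G=j)\le N^{-1/2}e^{-j^2/2N}$. Hence
$$\sum_{m\ne0}\nu^{(0)}_{t+mn}\le N^{-1/2}\sum_{|m|>m_0}e^{-m^2/(32J^2)}\le CN^{-1/2}J^{-2}.$$
Combining this with Eq. (14),
$$1-w_t\le\frac{Q_t-\nu_t}{\nu_t}\le C\Big(\frac Jb+\frac1{J^2}\Big).$$
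Substitution in Eq. (2) proves Eq. (6).

### A.2 Choosing the prime

For large $k$ there are at least $ck/\ln k$ primes in $[k/2,k]$. Take $J=1/\varepsilon_k$, so that $m_0\le Ck\varepsilon_k$. Each of these primes resonates with at most $(4T+1)m_0\le bk^{-1/3}$ residues of $n$ modulo $b$. By the Chinese remainder theorem, all of them resonate only on a periodic set of density at most $e^{-ck}$. This proves Eq. (7).

For Eq. (11), we may assume $k\le n$. Take $J=(k/\ln n)^{1/2}\to\infty$, so that $m_0=o(k/\ln n)$. Each integer in Eq. (5) lies in $[1,n^3]$ and has at most $3\ln n/\ln(k/2)$ prime factors in $[k/2,k]$. Only $o(k/\ln k)$ of our primes can resonate, so a nonresonant one exists. Eq. (6) then tends to zero.

### A.3 Preparing the feature weights

The first block has constant size, and each GHZ state is prepared by a CNOT tree of depth $O(\log b)$.

For the second block, only the law of the Hamming weight matters. Prepare its amplitudes on a binary register of $\lceil\log_2b\rceil$ qubits. They are a linear combination of the indicators of $j<b$ and $j=0$. The Schmidt rank is therefore at most three across every cut between high and low bits.

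A matrix product state of bounded bond dimension can be prepared with a constant number of gates per qubit [15]. Finally, fan out bit $i$ to a total of $2^i$ qubits. The resulting Hamming weight is $j$, and the depth is $O(\log b)$.

## B Lower bounds for limited entanglement depth

For a $k$-producible state, $X=\sum_iX_i$ with one independent term per block. Each $X_i$ is a difference of two independent, identically distributed integers, and $|X_i|\le k$. Define
$$\zeta=\sum_iX_i^2,\qquad R^2=s^2+n^2,$$
so that $\mathbb E\zeta=s^2$. Congruences are modulo $n$ unless stated otherwise.

### B.1 Conditioning on an alias class

Fix $\eta\in(0,1)$ and let $\mathcal G$ be the event $|\zeta-s^2|\le\eta R^2$. We show that if $n\ge k^3$ and $n$ is sufficiently large in terms of $\eta$, then
$$\Pr(\mathcal G^c\mid X\equiv r)\le\eta\qquad\text{for every }r, \tag{15}$$
however small $Q_r$ may be.

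Call a possibly empty set $I$ of blocks a *witness* if $|I|<n$, every $X_i$ with $i\in I$ is nonzero, and $\sum_{i\in I}X_i\equiv r$. If $X\equiv r$, then a minimal subset with sum congruent to $r$ is a witness. Indeed, any $n$ integers have a nonempty subset with sum congruent to zero.

At most $\zeta$ of the $X_i$ are nonzero. The number $\omega$ of witnesses is therefore at most $(\zeta+1)^n$.

For fixed $I$ with $|I|<n$, let $\mathcal G_I$ be the event that $\sum_{i\notin I}X_i^2$ is within $\eta R^2/2$ of its mean. Since $nk^2\le\eta R^2/2$, it implies $\mathcal G$. Bernstein's inequality gives
$$\Pr(\mathcal G_I^c)\le\beta:=2e^{-\eta^2R^2/(10k^2)}.$$
The event that $I$ is a witness is independent of the blocks outside $I$. Summing over $I$ yields
$$\Pr(X\equiv r,\ \mathcal G^c)\le\beta\,\mathbb E\omega .$$

Next, $\sum_{i\notin I}X_i\equiv0$ has probability at least $1/n$, because it is a collision of two independent copies of a residue. If this happens, $\mathcal G_I$ holds, and $I$ is a witness, then $X\equiv r$ and $\zeta\le2R^2$. Summing over $I$ again yields
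$$(1/n-\beta)\,\mathbb E\omega\le(3R^2)^nQ_r .$$

Finally, $R^2/k^2\ge nR^{1/3}$. For large $n$ we thus have $\beta\le1/(2n)$ and $2n\beta(3R^2)^n\le\eta$, which proves Eq. (15).

### B.2 Two estimates for signed sums

Let $W=\sum_i\xi_id_i$, where the $\xi_i$ are independent uniform signs and the $d_i\in\{0,\dots,d\}$ are fixed. Put $z^2=\sum_i d_i^2$. Let $N_a$ count the $d_i$ equal to $a$, and let $W_a$ be the corresponding part of the sum.

**A local limit estimate.** Let $\mathcal A=\{a\ge1:N_a\ge\sqrt z\}$. As $z\to\infty$, uniformly in $\ell$ and $d\le z^{1/6}$,
$$\Pr(W=\ell)=\frac{\mu(\ell)}z\Big(e^{-\ell^2/2z^2}+o(1)\Big). \tag{16}$$
Here $\mu$ is even, satisfies $0\le\mu\le d$, and has period $2a$ for every $a\in\mathcal A$. The set $\mathcal A$ is nonempty.

The proof is a standard Fourier calculation. The terms outside $\mathcal A$ have total modulus at most $d^2\sqrt z=o(z)$ and variance at most $d^3\sqrt z\le z$. In particular, $\mathcal A\neq\emptyset$. Let $b=\gcd\mathcal A$ and $W'=\sum_{a\in\mathcal A}W_a$. Then $W'$ lies in one coset of $2b\mathbb Z$, and for $u$ in that coset,
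$$\Pr(W'=u)=b\int_{-1/2b}^{1/2b}e^{-\pi iu\theta}\prod_{a\in\mathcal A}\cos(\pi a\theta)^{N_a}\,d\theta .$$

For $|\theta|\le1/(2d)$, each cosine is between $0$ and $e^{-\pi^2a^2\theta^2/2}$. Substituting $\theta=v/(\pi z)$ and using dominated convergence, this range contributes
$$\frac{2b}{\sqrt{2\pi}\,z}\big(e^{-u^2/2z^2}+o(1)\big).$$

On the remaining range, some $a\in\mathcal A$ has $a\theta$ at distance at least $1/(2d)$ from the integers. Otherwise there would be fractions $m_a/a$ within less than $1/(2da)$ of $\theta$. Any two would differ by less than $1/(aa')$, so they would all coincide. Their common value would be a multiple of $1/b$ within less than $1/(2d)$ of $\theta$, which is impossible on this range.

The integrand there is therefore at most $e^{-\sqrt z/d^2}=o(1/z)$ in modulus. Averaging over $W-W'$ proves Eq. (16) with
$$\mu(\ell)=\frac{2b}{\sqrt{2\pi}}\Pr(W\equiv\ell\bmod2b).$$

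**A tail ratio estimate.** Let $\Lambda=\operatorname{lcm}(1,\dots,d)$, and let $h\ge C(z+d\Lambda)$ be a multiple of $\Lambda$. Then
$$\Pr(W=v)\le\tfrac1{100}\Pr(W=v-2h)\qquad\text{for all }v\ge3h. \tag{17}$$

To prove this, condition on the residue of every $W_a$ modulo $2\Lambda$. The $W_a$ remain independent. Each is a rescaled binomial restricted to a progression, and hence is log-concave. Convolution preserves log-concavity [16], so the conditional law $p$ of $W$ is log-concave on a coset of $2\Lambda\mathbb Z$.

We first bound the second moment of $p$. By symmetry, write the progression for $W_a$ as $\rho+2\Lambda j$ with $0\le\rho\le\Lambda$. Pairing $j$ with $-j$, and then with $-j-1$, shows that $-\frac12\le\mathbb Ej\le0$. The conditional mean of $W_a$ thus has modulus at most $\Lambda$.

By Eq. (13), the conditional second moment of $W_a$ is at most that of the weight $\exp(-x^2/(2a^2(N_a+1)))$ on the same progression. This is at most $C(a^2N_a+\Lambda^2)$. Hence $p$ has second moment at most $\tau^2$, where $\tau=C'(z+d\Lambda)\ge\Lambda$.

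By Chebyshev's inequality, some $|v_0|\le2\tau$ has $p(v_0)\ge\Lambda/(4\tau)$. Take $h\ge400\tau$. If $p(v_0+2h)>p(v_0)/100$, the $h/\Lambda$ points of the coset in $(v_0,v_0+2h]$ would carry mass greater than one.

Thus $p(v_0+2h)\le p(v_0)/100$. Log-concavity extends this inequality to all starting points beyond $v_0$. Averaging over the residues proves Eq. (17).

### B.3 Few aliases give large variance

We show that for $n\ge e^{Ck}$,
$$V\ge c\,n/R. \tag{18}$$

Let $d=2k$. Since $\operatorname{lcm}(1,\dots,d)\le e^{Cd}$, we may assume that $d\Lambda\le n$. Choose a multiple $h$ of $\Lambda$ between $C_1R$ and $2C_1R$, where $C_1$ is a large constant.

Take an independent copy $(X_i')$ of $(X_i)$ and condition on all unordered pairs $\{X_i,X_i'\}$. This fixes $X+X'$ and $\zeta+\zeta'$. The difference $X'-X$ becomes a signed sum with $z^2\le2(\zeta+\zeta')$. Eq. (17) gives
$$\Pr(X=\ell,\ X'=\ell',\ \zeta+\zeta'\le4R^2)\le\tfrac1{100}\,\nu_{\ell+h}\nu_{\ell'-h}\qquad\text{if }\ell'-\ell\ge3h.$$
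Sum over $\ell\equiv r$ and $\ell'\equiv r+h$, and apply Eq. (15) to both copies with $\eta=1/100$. We obtain
$$\Pr(X'-X\ge3h\mid X\equiv r,\ X'\equiv r+h)\le\tfrac3{100}<\tfrac1{16}.$$

Let $\ell_r^-$ and $\ell_r^+$ be the lower and upper quartiles of $X$ given $X\equiv r$. The last inequality forces $\ell^+_{r+h}-\ell^-_r<3h$. Averaging over $r$ modulo $n$ shows that the mean of $\ell_r^+-\ell_r^-$ is less than $3h$.

At least half the weight of class $r$ lies on $a_r=1+(\ell_r^+-\ell_r^-)/n$ frequencies. Therefore $\sum_{\ell\equiv r}w_\ell^2\ge1/(4a_r)$. Jensen's inequality gives $V\ge1/(4+12h/n)$, proving Eq. (18).

### B.4 Many aliases give large bias

Let $n\ge e^{Ck}$, $s\ge10n$ and $|t|\le T$. Conditionally on the magnitudes $|X_i|$, the variable $X$ is a signed sum with $z^2=\zeta$ and $d=k$. On $\mathcal G$ with $\eta=1/10$, we have $z\ge s/2$, so Eq. (16) applies.

Suppose that for every realization of the magnitudes in $\mathcal G$ there is an integer $m\ne0$ with
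$$|m|n\le s/10,\qquad \mu(t+mn)=\mu(t).$$
Eq. (16) shows that $t+mn$ then has at least half the conditional probability of $t$. Hence $\Pr(X=t,\mathcal G)\le\frac23Q_t$, and Eq. (15) gives $w_t\le\frac23+\frac1{10}<\frac45$.

Such an $m$ exists in each of the following cases.

1. If $s\ge20kn$, take $m=2a$ for any $a\in\mathcal A$.
2. If $n$ is a multiple of $2\operatorname{lcm}(1,\dots,k)$, take $m=1$.
3. If $n\equiv1$ modulo that number, $t\ne0$ and $s\ge20Tn$, take $m=-2t$ and use that $\mu$ is even.

Choose $t$ with $\hat g_t\ne0$, taking $t\ne0$ in the third case. Above the relevant threshold on $s$, the bias is at least $|\hat g_t|^2/25$. Below it, Eq. (18) bounds the variance. This proves Eqs. (9) and (10).

### B.5 The sharp error floor

We now prove Eq. (8). By Eq. (9), we may assume that $k$ is large. Fix $k$ and consider any sequence of states with $n\to\infty$ and $L\le k^{-2/5}$. If there is no such sequence, there is nothing to prove.

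Since $\hat g_0\neq0$, Eq. (2) gives
$$\delta:=\sum_{m\ne0}\nu_{mn}/\nu_0\le Ck^{-1/5}.$$
Put $J=s/n$. Eq. (18) and case 1 above imply that $1\le J\le20k$ and $V\ge c/J$. We will show that frequency zero cannot be the only frequency that dominates its class.

**Shape of the weights.** Some magnitude $a\le k$ occurs at least $s^2/k^3$ times in expectation. By Bernstein's inequality, with probability $1-o(1/s)$ it occurs at least half that often and $|\zeta-s^2|\le s^{3/2}$. Averaging Eq. (16) gives, uniformly in $\ell$,
$$s\nu_\ell=\bar\mu(\ell)e^{-\ell^2/2s^2}+o(1),$$
where $\bar\mu\ge0$ has period $2a\le2k$. Eq. (3) implies $\bar\mu(0)\ge c$ and $\max\bar\mu\le\bar\mu(0)+o(1)$. Thus $u_m:=\bar\mu(mn)/\bar\mu(0)\le2$.

Let $\lambda_0=\sqrt{\ln k}/100$, and let $\mathcal I$ be the set of multiples of $2a$ in $[0,\lambda_0s]$. It has at least $\lambda_0s/(2k)$ elements. Each satisfies $\nu_\ell\ge c_k/s$ for some $c_k>0$ depending on $k$.

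**Near aliases.** Fix an integer $m_1$. Uniformly over $\ell=\lambda s\in\mathcal I$,
$$\sum_{0<|m|\le m_1}\frac{\nu_{\ell+mn}}{\nu_\ell}=\sum_{0<|m|\le m_1}u_m\,e^{-m^2/2J^2-\lambda m/J}+o(1). \tag{19}$$
At $\lambda=0$ the left side is at most $\delta$. For general $\lambda\le\lambda_0$, the terms on the right with $|m|\le4J\sqrt{\ln k}$ therefore total at most $k^{1/25}\delta+o(1)$. The remaining terms total at most
$$2\sum_{|m|>4J\sqrt{\ln k}}e^{-m^2/4J^2}\le CJk^{-4}.$$
For large $k$, regardless of $m_1$, Eq. (19) is thus eventually at most $\frac12$.

**Far aliases.** In the sum below, each frequency appears at most $\lambda_0J+1$ times and has modulus at least $(m_1/J-\lambda_0)s$. Chebyshev's inequality gives
$$\sum_{\ell\in\mathcal I}\sum_{|m|>m_1}\nu_{\ell+mn}\le\frac{\lambda_0J+1}{(m_1/J-\lambda_0)^2}.$$
Choose $m_1$, depending only on $k$, so that this is at most $c_k\lambda_0/(8k)$. Then at most half of the $\ell\in\mathcal I$ have far aliases of total weight above $\nu_\ell/2$.

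The other half have $w_\ell\ge\frac12$, so $V\ge\lambda_0J/(16k)$. Multiplying this by $V\ge c/J$ gives $V^2\ge c\sqrt{\ln k}/k$, which proves Eq. (8).

## C Lower bound for shallow circuits

Let $|\Phi\rangle=|\Gamma\rangle\otimes\sigma_x^{\otimes q}|\Gamma\rangle$, and let $U$ now denote the circuit that prepares this state. Its light cones still have size at most $\kappa$. The operator $\hat X$, defined as the total Hamming weight minus $q$, has law $\nu$ in $|\Phi\rangle$. With $|\Phi_x\rangle=e^{2\pi ix\hat X}|\Phi\rangle$, we have $\langle\Phi|\Phi_x\rangle=K(x)$.

Let $F_i$ be the forward light cone of qubit $i$, and put $\mathcal N_i=\{j:F_j\cap F_i\ne\emptyset\}$. Then $|\mathcal N_i|\le\kappa^2$. If $O$ acts on $F_i$, then $U^\dagger OU$ acts on $\mathcal N_i$.

The commuting projectors $P_i=U|1\rangle\langle1|_iU^\dagger$ act on $F_i$ and satisfy $\prod_i(1-P_i)=|\Phi\rangle\langle\Phi|$. Define
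$$e_i(x)=\|P_i\Phi_x\|^2,\qquad \mathcal E(x)=\sum_ie_i(x),\qquad \bar{\mathcal E}=\int_0^1\mathcal E(x)\,dx,\qquad \tau^2=\kappa^3\bar{\mathcal E}.$$

### C.1 A Poincaré inequality

Let $\varphi:\mathbb Z\to\mathbb R$ be 1-Lipschitz. Let $p_\varphi$ be the probability that $\varphi$ is not constant on $[X-\kappa^3,X+\kappa^3]$. We show that
$$\operatorname{Var}\varphi(X)\le\tau^2p_\varphi. \tag{20}$$
In particular, $s\le\tau$.

Since $1-|\Phi\rangle\langle\Phi|\le\sum_iP_i$, the variance is at most $\sum_i\|P_i\varphi(\hat X)\Phi\|^2$. Fix $i$ and write $\hat X=\hat X'+\sum_aa\Pi_a$. Here $\Pi_a$ projects onto weight $a$ in $F_i$, and $\hat X'$ acts outside $F_i$. The vectors $v_a=P_i\Pi_a\Phi$ sum to zero, so
$$P_i\varphi(\hat X)\Phi=\sum_{a=1}^{|F_i|}\big[\varphi(\hat X'+a)-\varphi(\hat X')\big]v_a. \tag{21}$$

The vector $U^\dagger v_a$ is in the all-zero state outside $\mathcal N_i$. After normalization, a nonzero $v_a$ is therefore obtained from $\Phi$ by a unitary on $\bigcup_{j\in\mathcal N_i}F_j$. This set has at most $\kappa^3$ qubits, and the weight outside it has the same law in both states.

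Let $X_{\rm out}$ be that outside weight minus $q$. The bracket in Eq. (21) has modulus at most $\kappa$. It vanishes unless $\varphi$ varies on $[X_{\rm out},X_{\rm out}+\kappa^3]$, an event of probability at most $p_\varphi$. Each term therefore has norm at most $\kappa\sqrt{p_\varphi}\,\|v_a\|$.

By Cauchy–Schwarz, the squared norm of Eq. (21) is at most $\kappa^3p_\varphi\sum_a\|v_a\|^2$. Finally, $e_i(x)=\|\sum_ae^{2\pi iax}v_a\|^2$, so $\sum_a\|v_a\|^2=\int_0^1e_i$. Summing over $i$ proves Eq. (20).

### C.2 Bounding the largest feature weight

We show that
$$\nu_0\le C\kappa^{9/2}/\tau. \tag{22}$$

The projector $U^\dagger e^{-2\pi ix\hat X}P_ie^{2\pi ix\hat X}U$ acts on $\mathcal N_i$. Each $\mathcal N_i$ meets at most $\kappa^4$ of these sets, including itself. We can thus split the indices into $\kappa^4$ families, each with disjoint supports. Within a family, the outcomes of the $P_i$ in $|\Phi_x\rangle$ are independent. Keeping the family with the largest sum of the $e_i(x)$ gives
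$$K(x)^2=\Big\|\prod_i(1-P_i)\Phi_x\Big\|^2\le e^{-\mathcal E(x)/\kappa^4}. \tag{23}$$

Let $\delta_i(x)=\sqrt{1-\mathcal F}$, where $\mathcal F$ is the squared fidelity between the reduced states of $\Phi$ and $\Phi_x$ on $F_i$. This distance is a unitarily invariant metric that contracts under channels [17]. Since the encoding is a product of single-qubit unitaries, $\delta_i(x+y)\le\delta_i(x)+\delta_i(y)$. Moreover,
$$e_i(x)\le\delta_i(x)^2\le\sum_{j\in\mathcal N_i}e_j(x). \tag{24}$$

The first inequality follows by measuring $P_i$. For the second, we may assume that the sum is less than one. Apply $\prod_{j\in\mathcal N_i}(1-P_j)$ to $\Phi_x$ and normalize. The result has the same reduced state on $F_i$ as $\Phi$. Its squared overlap with $\Phi_x$ is at least $1-\sum_{j\in\mathcal N_i}e_j(x)$, as required.

Subadditivity, Eq. (24) and Cauchy–Schwarz give
$$\mathcal E(x_1+\dots+x_m)\le\kappa^2m\sum_{l=1}^m\mathcal E(x_l).$$
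For nonempty compact subsets of $\mathbb R/\mathbb Z$, the Raikov–Kneser inequality states that $|A+B|\ge\min(1,|A|+|B|)$ [18]. If $\{\mathcal E\le u\}$ has measure $\alpha>0$, its $\lceil1/\alpha\rceil$-fold sumset therefore has full measure. Thus $\bar{\mathcal E}\le4\kappa^2u/\alpha^2$, or $\alpha\le2\kappa\sqrt{u/\bar{\mathcal E}}$.

By Eq. (23),
$$\nu_0=\int_0^1K(x)\,dx\le\int_0^\infty e^{-v}\,\big|\{\mathcal E\le2\kappa^4v\}\big|\,dv\le\frac{C\kappa^3}{\sqrt{\bar{\mathcal E}}},$$
which is Eq. (22).

### C.3 The generalization error

If $w_0<\frac12$, the bias is at least $|\hat g_0|^2/4$. Assume therefore that $w_0\ge\frac12$. Then $V\ge1/(4n)$, so we may also assume that $n\ge100\kappa^3$.

**Case 1: $\tau\ge n/20$.** Every $Q_\ell$ is at most $Q_0\le2\nu_0$. Eqs. (3) and (22), together with $s\le\tau$, give
$$V\ge\frac{\sum_\ell\nu_\ell^2}{4n\nu_0^2}\ge\frac{c\tau}{n\kappa^9}\ge c\kappa^{-9}.$$

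**Case 2: $\tau<n/20$.** Let $\mathcal B$ consist of the integers $j\in[0,n/4]$ such that $w_\ell<\frac12$ whenever $|\ell-j|\le\kappa^3$. Put
$$\varphi(\ell)=\#\{j\in\mathcal B:j<\ell\},\qquad \rho=\Pr(|X|>n/2).$$

Every frequency $\ell$ contributing to $p_\varphi$ has $|\ell|<n/2$ and $\nu_\ell<Q_\ell-\nu_\ell$. These frequencies lie in distinct classes, and all their other aliases have modulus above $n/2$. Thus $p_\varphi\le\rho$. The same observation shows that $\rho>0$ if $\mathcal B$ is nonempty.

By symmetry, $\varphi(X)=0$ with probability at least $\frac12$, and $\varphi(X)=|\mathcal B|$ with probability at least $\rho/2$. Eq. (20) gives
$$|\mathcal B|^2\rho/4\le\operatorname{Var}\varphi(X)\le\tau^2\rho,$$
so $|\mathcal B|\le2\tau<n/10$.

Every other integer in $[0,n/4]$ lies within $\kappa^3$ of a frequency with $w_\ell\ge\frac12$. There are therefore at least $cn/\kappa^3$ such frequencies, and $V\ge c\kappa^{-3}$. Together with Case 1, this proves Eq. (12).
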